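# A Sum-of-Squares Proof of a Distributed Stability Certificate for Structure-Preserving Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun showed that one inequality per generator, involving its damping, inertia and reactive power, certifies small-signal stability of a singularly perturbed structure-preserving power system model. Their proof locates the eigenvalues of a nonsymmetric Jacobian. This paper gives a self-contained proof that uses no spectral theory. Each bus is described by its angle and a linear extrapolation of that angle. Up to a cubic error, a weighted variance of these numbers decreases at a rate equal to an explicit combination of squares, and the certificate says that the coefficients are nonnegative. For a connected network satisfying the usual line-angle assumption, this gives local exponential stability modulo a common rotation whenever the perturbation parameter is below an explicit bound. The same calculation covers the unperturbed model.

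## I. Introduction

### A. Motivation

A stability test that each generator can run on its own measurements is attractive in a large grid. Gholami and Sun [1] give such a test for networks with lossy lines and frequency-dependent loads. Losses make the linearized coupling nonsymmetric, so the classical energy argument does not apply, and the test was justified through eigenvalues.

That route ends with Lyapunov's indirect method, which in turn constructs a quadratic Lyapunov function. For this test the function can be written down at the outset, and the eigenvalue analysis can be dropped.

### B. Related works

The structure-preserving model is due to Bergen and Hill [2]. The certificate is Theorem 1 of [1], where the proof is outlined and the details are referred to [3]; see also [4]. That proof builds on an idea of Skar [5]. Gröll *et al.* [6] later gave short proofs of two of Skar's tests. We know [6] only through its abstract and make no line-by-line comparison with it.

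Two ideas used here come from consensus theory. The first is to rewrite $n$ second-order agents as $2n$ first-order agents by adding a multiple of velocity to position; see, for example, Lin and Jia [7]. The second is to weight local storage functions by a left null vector of a directed Laplacian.

The closest work in method is that of Proskurnikov and Mazo [8], who use such weights to synchronize linearly coupled input-feedforward passive agents. For linearized swing equations, their weak-coupling condition becomes the strict form of the certificate at every bus. Our Lyapunov function is a centered sum of storage functions of this kind. What we add is an exact sum-of-squares formula for its derivative. The formula shows strict decay even with equality at every generator, so it settles the nonlinear problem directly.

### C. Main results and paper outline

We prove Theorem 1 of [1] in the setting used there: a connected network, the line-angle assumption, a small perturbation parameter, and angles taken modulo a common rotation. We make "small" explicit. We also obtain the certificate for the unperturbed model, for which [1] uses a separate singular perturbation theorem and a hyperbolicity hypothesis. That separate theorem is neither used nor reproved here.

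Section II fixes the model. Section III states the results and the identity behind them. Section IV gives an example showing that the perturbation parameter must be restricted, and Section V concludes. Complete proofs are in the Appendix.

## II. Power system model

### A. Structure-preserving model

The buses $1,\dots,n$ are divided into nonempty sets $\mathcal G$ of generators and $\mathcal L$ of loads. The voltage magnitudes $V_i>0$ are constant, and the admittance matrix has entries $Y_{ij}\angle\theta_{ij}$. Distinct buses are joined by a line when $Y_{ij}=Y_{ji}>0$. The power sent from bus $i$ into the network is

$$P_{e_i}(\delta)=\sum_{j}V_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j),$$

and the angles obey

$$m_i\ddot\delta_i+d_i\dot\delta_i=P_i-P_{e_i}(\delta).\tag{1}$$

Here $d_i>0$, and the constant $P_i$ is the mechanical power of a generator or minus the demand of a load. Generators have $m_i>0$. In the structure-preserving model, loads have $m_i=0$.

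### B. Equilibrium points

Fix an equilibrium $\delta^*$, so that $P_{e_i}(\delta^*)=P_i$ for all $i$. Write $\varphi_{ij}=\theta_{ij}-\delta_i^*+\delta_j^*$.

**Assumption 1.** The network is connected, and $0<\varphi_{ij}<\pi$ for both orientations of every line.

Put $w_{ii}=0$ and

$$w_{ij}=V_iV_jY_{ij}\sin\varphi_{ij}\quad(j\ne i),\qquad \ell_i=\sum_j w_{ij}.$$

Then $w_{ij}$ and $w_{ji}$ are positive on every line, although they may differ. With the reactive power $Q_i=-\sum_jV_iV_jY_{ij}\sin\varphi_{ij}$ and $B_{ii}=Y_{ii}\sin\theta_{ii}$, we have

$$\ell_i=-Q_i-V_i^2B_{ii}.$$

In the deviations $x=\delta-\delta^*$, Taylor's theorem turns (1) into

$$m_i\ddot x_i+d_i\dot x_i=u_i,\qquad u_i=\sum_jw_{ij}(x_j-x_i)+r_i,\tag{2}$$

where

$$|r_i|\le\tfrac12\sum_jV_iV_jY_{ij}(x_j-x_i)^2.\tag{3}$$

Adding one constant to all angles maps solutions to solutions. As in [1], stability is therefore understood modulo this rotation, or equivalently relative to a reference bus. Set

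$$\rho=\max_{i,j}|x_i-x_j|+\max_{i:\,m_i>0}|\dot x_i|.$$

We call the equilibrium *locally exponentially stable* if there are $A,a>0$ such that $\rho(t)\le Ae^{-at}\rho(0)$ for all $t\ge0$ whenever $\rho(0)$ is small enough. This implies local asymptotic stability.

### C. Singular perturbation model

The singular perturbation model is (1) with $m_i=\varepsilon$ at every load, where $\varepsilon>0$ is small. The bound we use is

$$\varepsilon_0=\min_{i\in\mathcal L}\frac{d_i^2}{2\ell_i}>0.$$

## III. Main results: The certificate as a sum of squares

Two questions guide this section.

- **Q1.** Why does a local inequality control the whole network?
- **Q2.** Does the certificate survive at $\varepsilon=0$?

The first theorem is the certificate of [1], and its proof answers Q1.

**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon<\varepsilon_0$, and suppose that*

$$-Q_i-V_i^2B_{ii}\le\frac{d_i^2}{2m_i}\qquad\forall i\in\mathcal G.\tag{4}$$

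*Then the equilibrium of the singular perturbation model is locally exponentially stable modulo rotation.*

The second theorem answers Q2.

**Theorem 2.** *Under Assumption 1 and condition (4), the equilibrium of the structure-preserving model is locally exponentially stable modulo rotation.*

### A. The identity behind the certificate

For $m_i>0$, define

$$\kappa_i=\frac{d_i^2}{2m_i},\qquad z_i=x_i+\frac{2m_i}{d_i}\dot x_i.$$

Thus $z_i$ is the angle deviation extrapolated $2m_i/d_i$ seconds ahead, and (4) reads $\ell_i\le\kappa_i$. Take weights $\mu_i>0$ that balance the network:

$$\sum_i\mu_iw_{ij}=\mu_j\ell_j\qquad\forall j.\tag{5}$$

Let $c$ be the weighted mean of the $2n$ numbers $x_i,z_i$, where both $x_i$ and $z_i$ have weight $\mu_id_i$. The Lyapunov function is their unnormalized variance,

$$W=\frac12\sum_i\mu_id_i\big[(x_i-c)^2+(z_i-c)^2\big].$$

The Appendix constructs the weights and shows that

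$$\dot W=-\Phi+2\sum_i\mu_i(z_i-c)r_i,\tag{6}$$

where

$$\Phi=\sum_i\mu_i(\kappa_i-\ell_i)(z_i-x_i)^2+\sum_{i,j}\mu_iw_{ij}(z_i-x_j)^2.\tag{7}$$

There is one square for each bus and one for each oriented line. Condition (4) makes the generator coefficients nonnegative. The bound $\varepsilon<\varepsilon_0$ makes the load coefficients positive, and Assumption 1 does the same for the lines. The last term of (6) is cubic.

### B. Remarks on Theorem 1

*What the proof removes.* The argument of [1], [3] uses:

- the location of the spectrum of a directed Laplacian and the simplicity of its zero eigenvalue;
- a reduction to a quadratic matrix pencil;
- a Gershgorin argument for real eigenvalues and a quartic estimate for nonreal ones;
- removal of the zero eigenvalue of the Jacobian, which requires it to be algebraically simple;
- Lyapunov's indirect method.

None of these is used to prove Theorems 1 and 2. Beyond Taylor's theorem, we need only that a singular matrix has a left null vector and that norms in finite dimensions are equivalent. In contrast with the passivity route through [8], no passivity index is computed and no separate convergence theorem is needed.

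*The hypotheses.* Connectivity and smallness of $\varepsilon$ are not repeated in the statement of [1, Theorem 1], but its proof needs both. The first makes the zero eigenvalue of the Laplacian simple. The second is needed when the largest eigenvector entry lies at a load bus. Neither can be dropped: separate islands can be rotated independently, and Section IV exhibits instability for large $\varepsilon$.

*The topological test.* Since $\ell_i\le\sum_{j\ne i}V_iV_jY_{ij}$, Corollary 1 of [1] follows at once, for both models.

*The boundary case.* The proof of Theorem 1 uses strict inequality $\ell_k<\kappa_k$ at only one bus, and any load supplies it. With two textbook theorems, the same identity also covers equality at every bus. This includes $\varepsilon=\varepsilon_0$ and the generator-only theorem of [3].

**Proposition 1.** *Consider (1) with $n\ge2$ and all $m_i>0$, allowing $\mathcal L=\emptyset$. If Assumption 1 holds and $\ell_i\le\kappa_i$ at every bus, then the equilibrium is locally exponentially stable modulo rotation.*

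## IV. Numerical example

The following example can be checked by hand. Take loads $1,2,3$ and a generator $4$, with all $V_i=d_i=1$, $m_4=1$, and $\delta^*=(0,\pi/6,\pi/3,0)$. Choose the $P_i$, whose signs are unrestricted in (1), to make $\delta^*$ an equilibrium. For $0<y\le1/2$, use the following lines.

| Line $(i,j)$ | $Y_{ij}$ | $\theta_{ij}$ | $w_{ij}$ | $w_{ji}$ |
|---|---|---|---|---|
| $(1,2)$ and $(2,3)$ | $2$ | $2\pi/3$ | $1$ | $2$ |
| $(1,3)$ | $3$ | $\pi/2$ | $3/2$ | $3/2$ |
| $(1,4)$ | $y$ | $\pi/2$ | $y$ | $y$ |

Assumption 1 and condition (4) hold. The weights $\mu=(17,13,11,17)$ satisfy (5), and $\varepsilon_0=1/7$. Our results give stability for $0\le\varepsilon\le1/7$.

At $y=0$, the loads decouple from the generator, and their linearized coupling matrix is

$$\begin{pmatrix}5/2&-1&-3/2\\-2&3&-1\\-3/2&-2&7/2\end{pmatrix}.$$

Its eigenvalues are $0$ and $\nu=(9\pm\sqrt{-1})/2$. The roots of $\varepsilon\lambda^2+\lambda+\nu=0$ are therefore eigenvalues of the Jacobian. Put $\zeta=1-4\varepsilon\nu$. One root has positive real part exactly when $\operatorname{Re}\sqrt\zeta>1$, that is, when $|\zeta|+\operatorname{Re}\zeta>2$. This is equivalent to

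$$(1-18\varepsilon)^2+4\varepsilon^2>(1+18\varepsilon)^2,$$

or $\varepsilon>18$. For any such $\varepsilon$, the unstable eigenvalue persists for small $y>0$ by continuity. Hence (4) does not imply stability for arbitrary $\varepsilon$.

## V. Conclusions

For a connected network satisfying the line-angle assumption, the certificate of Gholami and Sun is a sign condition on the coefficients of the quadratic form (7). This proves local exponential stability modulo rotation for small load inertia and for zero load inertia by one calculation. It also supplies an explicit local Lyapunov function, whose only nonlocal coefficients come from the linear system (5).

## Appendix: Proofs

### A. Proof of Theorem 1

By hypothesis, $\ell_i\le\kappa_i$ at every bus, with strict inequality at the loads.

**1) The weights exist.** The matrix $\operatorname{diag}(\ell_i)-[w_{ij}]$ has zero row sums, so it has a real left null vector $v\neq0$. Put $\mu_i=|v_i|$. The triangle inequality gives $\mu_j\ell_j\le\sum_i\mu_iw_{ij}$ for each $j$. The two sides have the same sum over $j$, so (5) holds. By (5), a zero of $\mu$ would spread to all neighboring buses, and hence to the whole network. Thus all $\mu_i>0$.

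**2) The identity holds.** By (2) and the definition of $z_i$,

$$d_i\dot x_i=\kappa_i(z_i-x_i),\qquad d_i\dot z_i=2u_i-\kappa_i(z_i-x_i).\tag{8}$$

When $W$ is differentiated, the terms in $\dot c$ cancel because $c$ is the weighted mean. Therefore

$$\dot W=\sum_i\mu_i\big[2(z_i-c)u_i-\kappa_i(z_i-x_i)^2\big].\tag{9}$$

Substitute $u_i$ from (2) and use

$$2(z_i-c)(x_j-x_i)=(z_i-x_i)^2-(z_i-x_j)^2+(x_j-c)^2-(x_i-c)^2.$$

After multiplication by $\mu_iw_{ij}$ and summation over $i,j$, the last two squares cancel by (5). What remains is (6).

**3) $\Phi$ vanishes only on constants.** Every term of (7) is nonnegative. If $\Phi=0$, then $z_k=x_k$ at a load bus $k$, and $x_j=z_i$, $z_j=x_i$ on every line. The common value of $x_k$ and $z_k$ thus passes from each bus to its neighbors. By connectivity, all $2n$ coordinates are equal.

**4) $W$ decays.** Both $\Phi$ and $W$ are positive definite quadratic forms in $(x,z)$ modulo constant vectors. Hence $\Phi\ge2\gamma W$ for some $\gamma>0$. Also $z_i-c=O(W^{1/2})$, and $r_i=O(W)$ by (3). So (6) gives

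$$\dot W\le-2\gamma W+KW^{3/2}$$

for some $K>0$. On the set $W\le(\gamma/K)^2$ we have $\dot W\le-\gamma W$. A solution starting in this set stays in it and satisfies $W(t)\le e^{-\gamma t}W(0)$. Since $\sqrt W$ and $\rho$ are equivalent norms on states modulo rotation, the theorem follows. ∎

### B. Proof of Theorem 2

At each load, set $z_i=x_i$. Since $d_i\dot x_i=u_i$ there, the load contributes $2\mu_i(z_i-c)u_i$ to $\dot W$. This is its term in (9) with the square omitted. Thus (6) holds with the first sum in (7) restricted to $\mathcal G$.

Step 3 starts from $z_k=x_k$ at a load, which now holds by definition. Step 4 applies unchanged on the state space $\{(x,z):z_i=x_i\ \forall i\in\mathcal L\}$. ∎

### C. Proof of Proposition 1

We use two standard facts about an equilibrium of a smooth system [9, Ch. 4].

- *LaSalle's principle.* The equilibrium is asymptotically stable if a smooth positive definite function has nonpositive derivative, and that derivative vanishes identically along no other solution.
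- *The indirect method.* The equilibrium is locally exponentially stable if its linearization is asymptotically stable.

Work modulo rotation. The linearization is (2) with $r=0$, so Steps 1 and 2 give $\dot W=-\Phi\le0$. Suppose $\Phi\equiv0$ along one of its solutions. Then $W$ is constant, and $z_i=x_j$, $z_j=x_i$ on every line. By (8), on every line,

$$\frac{d}{dt}(x_i-x_j)=-\Big(\frac{\kappa_i}{d_i}+\frac{\kappa_j}{d_j}\Big)(x_i-x_j).$$

By connectivity, all differences among the $2n$ coordinates tend to zero. Hence $W\to0$, and so $W\equiv0$. LaSalle's principle shows that the linearization is asymptotically stable, and the indirect method completes the proof. ∎
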